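# The Price of Simple Stopping Rules in Robust Control of Partially Observable Failing Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much profit simple stopping rules lose in the relative-entropy robust maintenance model of Kim (2016). We assume that maintenance is no cheaper after failure and that a system known to have failed is worth stopping. Let Γ be the positive part of the extra maintenance cost due to failure minus the one-period drop in profit. With two states and no positional ambiguity, some control limit loses at most Γ/2 from every initial belief, whatever the sensor, discount factor, and level of transitional ambiguity. The constant 1/2 is best possible. For stopping regions made of k intervals, the worst-case loss lies between Γ/(4k−2) and Γ/(k+1). With positional ambiguity, the exact worst-case loss of a control limit is Γ. With three states, adding pieces gives no uniformly vanishing loss, even without positional ambiguity. For suitable fixed costs and every k, there is a model in which the optimal policy gains nearly a lifetime of profit, while every union of k convex sets gains essentially at most one period's profit. The same holds for every class of stopping regions of finite VC dimension. The lower bounds without positional ambiguity use rare signals and strong transitional ambiguity.

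*Keywords:* condition-based maintenance; partial observation; relative entropy; control limits; approximation guarantees; lower bounds.

## 1. Introduction

A Bayesian control chart stops a system once its posterior probability of failure crosses a fixed limit. When the model is trusted, this simplicity costs nothing. A control limit is optimal with two hidden states, and the optimal stopping region is convex with any number of states (Shiryaev 1963, Lovejoy 1987a, Makis 2008).

Kim (2016) introduced a model in which an adversary, "nature," may distort both the current posterior (positional ambiguity) and the law of the next posterior (transitional ambiguity), paying relative-entropy penalties. Proposition 3 and Theorem 4 of that paper assert that convex stopping regions and control limits remain optimal when only transitional ambiguity is present. Both rest on the proof of its Theorem 3, which applies the convexity inequality for $e^{-z}$ inside the decreasing function $-\log(\cdot)$ without reversing it. Section 4.4 shows by a short calculation that the two assertions fail. Our subject is the quantitative question that remains: what is the best guarantee that these simple rules can have?

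For two states, the answer is governed by one number Γ, the amount by which the extra cost of maintaining a failed system exceeds the one-period drop in profit. We work throughout under the two cost conditions in the abstract. Without positional ambiguity, some control limit loses at most Γ/2, and no smaller constant is valid, even for a new machine. Allowing k stopping intervals reduces the worst-case loss to order Γ/k, and we determine the constant within a factor of four. Positional ambiguity raises the exact constant for control limits from 1/2 to 1.

For three states, the situation is different. We split the healthy state into two copies with identical costs and profits, and we exclude positional ambiguity. For a range of costs that includes Kim's application, there is then a fixed loss that no prescribed number of convex pieces can avoid. This range also includes costs with Γ = 0, for which a control limit is exactly optimal in every two-state model.

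The constant 1/2 comes from the fact that nature's distortion cannot make a two-state system healthier on average. The lower bounds without positional ambiguity use finite sensors with rare signals, which nature can trigger at prescribed prices. The sensor, transition matrix, and ambiguity level depend on the class of rules considered, so these are worst-case results.

Apart from Kim (2016), the closest work concerns exact policy structure. Lovejoy (1987b) developed the monotonicity arguments behind our Lemma 1(i), and Fan and Ruszczyński (2018) used arguments of this kind in a risk-averse machine deterioration problem. Our case Γ = 0 follows the same approach. Krishnamurthy (2011) gives conditions for switching curves in multistate detection and studies their linear approximation. Multiple thresholds occur with costly inspection (Ross 1971) and with social learning (Krishnamurthy 2012). Osogami (2015) and Saghafian (2018) obtain convexity results under other formulations of ambiguity. We know of no earlier sharp bound on the loss of control limits in a robust partially observable model, and of no earlier obstruction to approximation by any fixed number of convex sets in such a model.

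Two other ingredients are borrowed. Separate entropy penalties for beliefs and dynamics go back to Hansen and Sargent (2007). The passage from an exponential criterion to a deterministic game is classical in risk-sensitive control (James et al. 1994). We prove the elementary version that we need.

## 2. The Nominal Model

The hidden state is a Markov chain on $\{1,\dots,N\}$ with an upper triangular transition matrix $P$ and $p_{ii}<1$ for $i<N$. State 1 is new and state $N$ is failed. In state $i$, the sensor emits a signal with density $f_i$. From belief $\pi$, the next signal $y$ has density $\sum_i(\pi P)_if_i(y)$, and the next belief is

$$\pi'=T_y\pi,\qquad (T_y\pi)_i\propto(\pi P)_if_i(y).$$

We write $e_i$ for the belief concentrated on state $i$.

Operating in state $i$ earns $h_i$ per period, where $h_i$ is nonincreasing and $h_1>0>h_N$. Stopping costs $C_{pi}>0$. The discount factor is $\alpha\in(0,1)$. Put

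$$\Delta=C_{pN}-C_{p1},\qquad \delta=h_1-h_N,\qquad \ell=h_1+(1-\alpha)C_{p1},\qquad \Gamma=(\Delta-\delta)^+.$$

Thus $\ell$ is the gain from one period of healthy operation, including the benefit of deferring maintenance.

**Assumption 1.** $\Delta\ge0$ and $\delta-\ell>(1-\alpha)\Delta$.

The second inequality is equivalent to $-h_N/(1-\alpha)>C_{pN}$: stopping a failed system is cheaper than running it forever. Assumption 1 is in force throughout. Every triple $(\Delta,\delta,\ell)$ that satisfies it and has $\ell>0$ arises from admissible costs, for example with $C_{p1}=\ell/2$.

## 3. The Robust Model

**Dynamic Programming Equation.** Let $\theta_P\in(0,\infty]$ and $\theta_T\in(0,\infty)$ be the positional and transitional penalty parameters. Let $W$ be the robust value function, the solution of Equations (27)–(28) of Kim (2016). Those equations are unaffected by the error noted above. In terms of the cost $V=-W-C_{p1}$, they read

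$$V=\min\{s,\ r+FV\},\tag{1}$$

where

$$
\begin{aligned}
s(\pi)&=\theta_P\log\sum_i\pi_ie^{(C_{pi}-C_{p1})/\theta_P},\\
r(\pi)&=\theta_P\log\sum_i\pi_ie^{-h_i/\theta_P}-(1-\alpha)C_{p1},\\
Fu(\pi)&=\theta_T\log\mathbb E\big[e^{\alpha u(\pi')/\theta_T}\mid\pi\big].
\end{aligned}
$$

The case $\theta_P=\infty$ means that there is no positional ambiguity. The logarithmic means in $s$ and $r$ are then ordinary means. Since $s(e_1)=0$, the number $-V(e_1)$ is the gain of a new machine over immediate maintenance. Assumption 1 gives $V(e_N)=\Delta$, with stopping strictly optimal at $e_N$.

**Loss of a Stopping Rule.** For a Borel set $S$ of beliefs, the robust cost of stopping on first entry to $S$ is the solution of

$$V^S=s\ \text{ on }S,\qquad V^S=r+FV^S\ \text{ off }S.\tag{2}$$

The operator $F$ is monotone, and $F(u+a)=Fu+\alpha a$ for constants $a$. Hence (1) and (2) are fixed-point equations for monotone $\alpha$-contractions on bounded Borel functions. Iterating them gives $V\le V^S$ and the following comparison principle for bounded $Z$:

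$$Z\ge s\text{ on }S\quad\text{and}\quad Z\ge r+FZ\text{ off }S\quad\Longrightarrow\quad V^S\le Z.\tag{3}$$

We call $V^S-V$ the *loss* of $S$. Multiplying all costs, profits, and penalty parameters by a positive constant multiplies the loss by that constant.

When $N=2$, we identify a belief with its failure probability $p\in[0,1]$.

**Definition 1.** The class $\mathcal I_k$ consists of the subsets of $[0,1]$ that contain 1 and are unions of at most $k$ intervals. The members of $\mathcal I_1$ are the *control limits*.

## 4. The Price of Simple Stopping Rules

We first prove the two-state guarantees, then the corresponding lower bounds, and then the three-state result.

### 4.1. Guarantees for Two States

We need two properties of $F$. The second limits how an approximation error can propagate.

**Lemma 1.** *Let $N=2$, and let $u$ be bounded and nondecreasing.*

*(i) $Fu$ is nondecreasing.*

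*(ii) If $u\le v+w$, where $v$ is bounded and Borel and $w$ is nonnegative, nonincreasing, and concave, then $Fu\le Fv+w$.*

Appendix A contains the proof. Since $s$ and $r$ are nondecreasing, part (i) and value iteration show that $V$ is nondecreasing. So is

$$c:=FV-\ell.$$

**Theorem 1.** *Let $N=2$ and $k\ge1$.*

*(i) If $\theta_P=\infty$, some $S\in\mathcal I_k$ satisfies $V^S-V\le\Gamma/(k+1)$ on $[0,1]$.*

*(ii) For any $\theta_P$, some $S\in\mathcal I_k$ satisfies $V^S-V\le\Gamma/k$ on $[0,1]$.*

**Proof.** We start with (ii). Put $\phi=s-r-\ell$, so that $V=r+\ell+\min\{\phi,c\}$. For finite $\theta_P$,

$$\phi(p)=\theta_P\log\frac{1+(e^{\Delta/\theta_P}-1)p}{1+(e^{\delta/\theta_P}-1)p},$$

and for $\theta_P=\infty$ we have $\phi(p)=(\Delta-\delta)p$. In both cases $\phi$ moves monotonically from $0$ to $\Delta-\delta$. If $\Gamma=0$, the set $\{c\ge\phi\}$ is therefore a control limit with zero loss. This proves both parts when $\Gamma=0$.

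Otherwise, rescale so that $\Gamma=1$. Define

$$\bar\phi=\max\{1,\lceil k\phi\rceil\}/k,\qquad \bar s=r+\ell+\bar\phi.$$

Then $\bar s$ is nondecreasing, $s\le\bar s\le s+1/k$, and $\bar s(1)=s(1)$. Let $\bar V$ solve (1) with $\bar s$ in place of $s$. It is nondecreasing and at most $V+1/k$. The set $S=\{F\bar V-\ell\ge\bar\phi\}$ contains 1 and meets each level set of $\bar\phi$ in an interval, possibly empty. Thus $S\in\mathcal I_k$, and (3) with $Z=\bar V$ proves (ii).

For (i), we have

$$s(p)=\delta p+p,\qquad r(p)=\delta p-\ell,\qquad V(p)=\delta p+\min\{p,c(p)\},\qquad c(1)>1.$$

Let $L=1/(k+1)$. Partition $[0,1]$ into $I_j=[(j-1)L,jL)$ for $1\le j<k$ and $I_k=[1-2L,1]$. Note that $1-2L=(k-1)L$.

*Case 1: every $p\in I_k$ with $c(p)\ge1-2L$ satisfies $p-c(p)\le L$.* Take

$$S=\bigcup_{j=1}^k\{p\in I_j:c(p)\ge(j-1)L\}\in\mathcal I_k.$$

On $S$ we have $p-c(p)\le L$, and hence $s\le V+L$. Off $S$ we have $c(p)<p$, and hence $V=r+FV$. So (3) applies with $Z=V+L$.

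*Case 2: some $x\in I_k$ satisfies $1-2L\le c(x)<x-L$.* In particular, $x>1-L$. Define

$$w(p)=\min\{L,1-p\},\qquad \hat c(p)=\inf_{t\in[p,1]}\{c(t)+w(t)\},$$

$$Z(p)=\delta p+\min\{p+w(p),\ \hat c(p)\}.$$

Both $p+w(p)=\min\{p+L,1\}$ and $\hat c$ are nondecreasing, so $Z$ is nondecreasing. Also $Z\le V+w$. By Lemma 1, the function $FZ-\ell$ is nondecreasing and at most $c+w$. Consequently,

$$FZ-\ell\le\hat c.\tag{4}$$

Take

$$S=\bigcup_{j=1}^k\{p\in I_j:\hat c(p)\ge\sup I_j\}.$$

Since $\hat c(1)=c(1)>1$, we have $S\in\mathcal I_k$. On $S$ we have $\hat c(p)\ge p$, so $Z\ge s$.

Now let $p\in I_j\setminus S$, so that $\hat c(p)<\sup I_j\le1$. We claim that $\hat c(p)\le p+L$. If $j<k$, or if $p>x$, this follows from $\sup I_j\le p+L$. If $j=k$ and $p\le x$, then

$$\hat c(p)\le c(x)+1-x<1-L\le p+L.$$

Thus $Z(p)=\delta p+\hat c(p)$ off $S$, and (4) gives $Z\ge r+FZ$ there. By (3), $V^S\le Z\le V+L$. ∎

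### 4.2. Lower Bounds for Two States

**Theorem 2.** *Let $\varepsilon>0$.*

*(i) For every $k\ge1$, there is a two-state model with finitely many signals, $\theta_P=\infty$, and $\Gamma=1$ in which*

$$V^S(0)-V(0)\ge\frac1{4k-2}-\varepsilon\qquad\text{for all }S\in\mathcal I_k.$$

*(ii) There is a two-state model with two signals, $\theta_P<\infty$, and $\Gamma=1$, together with an initial belief at which every control limit loses at least $1-\varepsilon$.*

For $k=1$, both parts of Theorem 1 are therefore sharp. Part (ii) is proved in Appendix C. Part (i) uses a family of sensors that we will also need for three states.

Fix $N$, $P$, $\alpha$, and the costs, and let $\theta_P=\infty$. Choose finitely many signals $y\ne0$, each with a *weight vector* $z_y\in(0,\infty)^N$ and a *price* $\kappa_y>0$. For small $\theta_T$, define

$$f_i(y)=z_{y,i}\,e^{-\kappa_y/\theta_T},\qquad f_i(0)=1-\sum_{y\ne0}f_i(y).\tag{5}$$

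We call 0 the *quiet* signal. For $y\neq0$, the update $T_y$ does not depend on $\theta_T$. Signal $y$ *steers to* $x$ if $T_ye_1=x$. If $e_1P$ has full support, weights can be chosen to steer to any belief with full support.

Let $U$ be the unique bounded solution of

$$U=\min\{s,H\},\qquad H(\pi)=r(\pi)+\max\Big\{\alpha U(\pi P),\ \max_{y\ne0}\big[\alpha U(T_y\pi)-\kappa_y\big]\Big\}.\tag{6}$$

This is again a fixed-point equation for a monotone contraction. It describes a game in which nature chooses each signal and pays its price.

**Lemma 2.** *For the sensors (5), $V\to U$ uniformly as $\theta_T\to0$. Moreover, if $y\ne0$ steers to $x$, then*

$$V^S(e_1)\ge
\begin{cases}
\min\{0,\ -\ell-\kappa_y+\alpha s(x)\}-o(1),&x\in S,\\
\min\{0,\ -\ell-\kappa_y+\alpha H(x)\}-o(1),&x\notin S,
\end{cases}$$

*where the error is uniform over Borel sets $S$.*

Appendix B contains the proof.

**Proof of Theorem 2(i).** We construct $2k$ beliefs at which the optimal action alternates and the wrong action is costly. Let $L=1/(4k-2)$ and fix $\tau\in(0,L/2)$. For $1\le j\le k$, put

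$$c_j=(2j-1)L,\qquad x_j^\pm=c_j\pm(L-\tau).$$

Then $c_k=1/2$ and $\tau=x_1^-<x_1^+<\dots<x_k^-<x_k^+<1$. For small $\eta>0$, set

$$\delta=2/\tau,\qquad\Delta=\delta+1,\qquad\alpha=1-\eta^2,\qquad b=1-\eta,\qquad\ell=(\alpha\Delta-1)b.$$

Take $\eta<\tau$ small enough that $\alpha\ge1/2$ and $\ell\ge1$. Assumption 1 holds because $\delta-\ell-(1-\alpha)\Delta=(\alpha\Delta-1)\eta>0$. Let $p_{12}=\lambda$, and write $q(p)=p+\lambda(1-p)$. We will fix $\eta$, $\lambda$, and $\theta_T$ in that order.

There are two kinds of nonquiet signal.

- *Alarm $j$*, for $1\le j\le k$, has price $1-c_j$ and weights $(1,z_j)$. Its update is $\psi_j\circ q$, where $\psi_j(p)=z_jp/(1-p+z_jp)$. We choose $z_j$ so that $\psi_j(x_j^-)=b$.
- For each $x=x_j^\pm$, one signal steers to $x$ at price $\alpha(\delta x+\min\{x,c_j\})$. Each of these prices is at least $\alpha\delta\tau\ge1$.

*Step 1: continuing at $x_j^-$ is costly.* For $p\ge b$, we have $q(p)\ge p$ and

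$$r(p)+\alpha s(q(p))-s(p)\ge(\alpha\Delta-1)(p-b)\ge0.$$

The quiet term in (6) therefore gives $\sup_{[b,1]}(s-U)\le\alpha\sup_{[b,1]}(s-U)$. Hence $U=s$ on $[b,1]$. Alarm $j$ sends $x_j^-$ into this interval, so

$$H(x_j^-)\ge\delta x_j^--\ell+\alpha\Delta b-1+c_j=s(x_j^-)+L-\tau-\eta.\tag{7}$$

*Step 2: stopping at $x_j^+$ is costly.* Let $\bar U(p)$ be the upper limit of $U(t)$ as $\lambda\to0$ and $t\to p$. It is finite because $-\ell/(1-\alpha)\le U\le\Delta$. Each steering signal contributes at most $\alpha\Delta-1$ to the maximum in (6). Taking upper limits gives

$$\bar U(p)\le r(p)+\max\Big\{\alpha\bar U(p),\ \alpha\Delta-1,\ \max_i\big[\alpha\bar U(\psi_i(p))-1+c_i\big]\Big\}.$$

If the first entry attains the maximum, then $\bar U(p)\le r(p)/(1-\alpha)$. Therefore

$$\bar U(p)\le\max\Big\{\Delta b-\frac{\delta(b-p)}{\eta^2},\ \ r(p)+\alpha\Delta-1,\ \ r(p)+\max_i\big[\alpha\bar U(\psi_i(p))-1+c_i\big]\Big\}.\tag{8}$$

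In the rest of this step, $o(1)$ refers to $\eta\to0$. We have $\alpha\Delta-\ell=1+o(1)$. For any fixed $\gamma>0$, the first entry of (8) tends to $-\infty$ uniformly over $p\le b-\gamma\eta$. Using $\bar U\le\Delta$ and $c_i\le1/2$ in the other entries, we obtain

$$\bar U(p)\le\delta+\tfrac12+o(1)=\Delta-\tfrac12+o(1)\qquad\text{for }p\le b-\gamma\eta.\tag{9}$$

Now apply (8) at $x=x_j^+$. The first entry tends to $-\infty$, and the second is $\delta x+o(1)$. An alarm $i\le j$ contributes at most $\delta x+c_j+o(1)$.

For $i>j$ we have $x<x_i^-$. The odds of $\psi_i(x)$ are then $\rho$ times the odds of $b$, where $\rho\in(0,1)$ does not depend on $\eta$. Thus $1-\psi_i(x)\sim\eta/\rho$, and (9) applies at $\psi_i(x)$. Such an alarm contributes at most $\delta x+c_i-1/2+o(1)\le\delta x+o(1)$. We conclude that

$$\bar U(x_j^+)\le\delta x_j^++c_j+o(1).$$

Fix $\eta$ small enough that, for all sufficiently small $\lambda$ and all $j$,

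$$U(x_j^+)\le\delta x_j^++c_j+\tau.\tag{10}$$

*Step 3: the loss for a new machine.* Fix $\lambda$ small enough that (10) holds, $\Delta\lambda\le\tau$, and $\Delta\psi_i(\lambda)\le\tau$ for all $i$. At $p=0$, every entry of the maximum in (6) is then at most $\tau$. This follows from (10) for the signals steering to $x_j^+$, and from $U\le s$ for all other signals. Hence $U(0)\le-\ell+\tau$.

Let $S\in\mathcal I_k$. If $S$ contains all $k+1$ points $x_1^-,\dots,x_k^-,1$, then two of them lie in one interval of $S$, which also contains some $x_j^+$. So either some $x_j^-\notin S$ or some $x_j^+\in S$.

Apply Lemma 2 to the signal that steers to that point. In the first case, (7) gives $\alpha H(x_j^-)-\kappa_y\ge\alpha(L-2\tau)$. In the second case, $\alpha s(x_j^+)-\kappa_y=\alpha(L-\tau)$. Since $\ell\ge1$, as $\theta_T\to0$ we have

$$V^S(0)-V(0)\ge(1-\tau^2)(L-2\tau)-\tau-o(1),$$

uniformly over $S\in\mathcal I_k$. Taking $\tau$ small proves the claim. ∎

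### 4.3. No Uniform Approximation with Three States

With two states, $k$ convex pieces make the loss vanish as $k\to\infty$, uniformly over all models with given costs. We now show that this fails with one more hidden state.

Let $N=3$, $\theta_P=\infty$, $h_2=h_1$, and $C_{p2}=C_{p1}$. Then

$$s(\pi)=\Delta\pi_3,\qquad r(\pi)=\delta\pi_3-\ell.$$

Recall that a class of sets has *finite VC dimension* if, for some $m$, no $m$-point set has all of its subsets cut out by members of the class. Examples include half-spaces and Boolean combinations of boundedly many polynomial inequalities of bounded degree.

**Theorem 3.** *Fix $\alpha$ and costs as above with $\alpha\Delta>\ell$, and put*

$$G=\min\Big\{\frac{\ell}{1-\alpha},\ \frac{\ell+\alpha^2\Delta}{1+\alpha}\Big\}>\ell.$$

*Let $\mathcal C$ be either the class of unions of at most $k$ convex Borel sets of beliefs, for some $k$, or any class of Borel sets of finite VC dimension. For every $\varepsilon>0$, there are a transition matrix, a finite sensor, and $\theta_T>0$ such that*

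$$-V(e_1)\ge G-\varepsilon,\qquad -V^S(e_1)\le\ell+\varepsilon\quad\text{for all }S\in\mathcal C.$$

No policy in any model with these costs gains more than $\ell/(1-\alpha)$. When $\alpha\Delta\ge2\ell/(1-\alpha)$, the number $G$ equals this maximum. The rules in $\mathcal C$ then collect essentially at most a fraction $1-\alpha$ of the optimal gain. The theorem allows $\delta\ge\Delta$, that is, $\Gamma=0$.

**Proof.** Choose $m\ge2$ larger than $k$, or larger than the VC dimension, and let $J=\{m,\dots,2m-1\}$. Choose $n\ge1$ with $\alpha^nG<\varepsilon/2$. For a large parameter $K$, set

$$p_{12}=p_{13}=p_{23}=\lambda:=K^{-4mn}.$$

Write $[u,v]$ for the belief proportional to $(1,\lambda u,\lambda v)$. Then $e_1=[0,0]$ and

$$[u,v]P=\Big[\frac{1+(1-\lambda)u}{1-2\lambda},\ \frac{1+\lambda u+v}{1-2\lambda}\Big].$$

Say that $[u,v]$ has *type* $(a,b)$ if $u/K^a$ and $v/K^b$ stay between positive constants as $K\to\infty$. Multiplication by $P$ preserves the type whenever $0\le a,b<4mn$. We assign $e_1$ the type $(0,0)$, which is the type of $e_1P$.

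*Step 1: target beliefs.* For $j\in J$, let $x_j=[K^{2j},K^j]$, which has type $(2j,j)$. For $i<j$ in $J$, put $t=K^{i-j}$ and

$$x_{ij}=\big[(1-t)K^{2i}+tK^{2j},\ (1-t)K^i+tK^j\big].$$

This belief lies on the segment from $x_i$ to $x_j$ and has type $(i+j,i)$.

Given $A\subseteq J$, call the $x_j$ with $j\in A$ the *stop targets*. Call the remaining $x_j$ and all the $x_{ij}$ the *run targets*. We can choose $A$ so that

$$\text{every }S\in\mathcal C\text{ omits a stop target or contains a run target.}\tag{11}$$

For unions of $k$ convex sets, take $A=J$. If $S$ contains every $x_j$, two of them lie in the same convex piece, which then contains some $x_{ij}$. For a class of finite VC dimension, let $A$ index a subset of $\{x_j:j\in J\}$ that no member cuts out. The set $A$ may depend on $K$, but there are only finitely many choices, so the estimates below hold uniformly in $A$.

*Step 2: the sensor.* For each run target, include a signal that steers to it at price $\varepsilon/2$. Call these signals and the quiet signal *cheap*. For each $j\in A$, include two *expensive* signals of price $G-\ell$. One steers to $x_j$. The other, *alarm $j$*, has weights

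$$\big(1,\ K^{-2j}/\lambda,\ K^{1/2-j}/\lambda\big).$$

Consider a belief of type $(a,b)$ with $0\le a,b<4mn$. A steering signal adds the type of its target to $(a,b)$. Alarm $j$ produces a belief whose coordinates are proportional, up to constant factors, to

$$\big(1,\ K^{a-2j},\ K^{b-j+1/2}\big).\tag{12}$$

*Step 3: the optimal policy gains nearly $G$.* Let $\mathcal R_t$ be the finite set of beliefs reached from $e_1$ in the game (6) by $t$ cheap signals. For $t\le n$, the type $(a,b)$ of such a belief is a sum of at most $n$ run-target types. Thus $a$ and $b$ are integers with $0\le2b\le a<4mn$, and the failure probability tends to zero as $K\to\infty$. If $t<n$, the failure probability also tends to zero after one further steering signal.

We claim that the same is true after alarm $j\in A$. By (12), it suffices to show that

$$b-j+\tfrac12<\max\{0,a-2j\}.$$

This is clear if $b<j$. If $b\ge j$, then

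$$a-2j=(a-2b)+2(b-j)\ge b-j+1,$$

unless $(a,b)=(2j,j)$. In that exceptional case, every summand of $(a,b)$ has the form $(2i,i)$ with $i\in J\setminus A$, and the indices $i$ add up to $j$. An empty sum is too small. A single summand is impossible because $j\in A$. Two or more summands give at least $2m>j$. This proves the claim.

Let $\gamma=\gamma(K)\to0$ bound all these failure probabilities, and put $d_t=\max_{\mathcal R_t}(U+G)^+$. Since $U\le s$, we have $d_n\le G+\Delta\gamma$. For $t<n$ and $\pi\in\mathcal R_t$, separating the cheap and expensive signals in (6) gives

$$U(\pi)\le\delta\gamma-\ell+\max\{\alpha(d_{t+1}-G),\ \Delta\gamma-(G-\ell)\}.$$

Because $(1-\alpha)G\le\ell$, this implies $d_t\le\alpha d_{t+1}+(\delta+\Delta)\gamma$. Hence

$$U(e_1)\le-G+\alpha^nG+o(1)\qquad\text{as }K\to\infty.\tag{13}$$

*Step 4: every rule in $\mathcal C$ gains little.* Let

$$u_0(\pi)=\Delta\pi_3-\frac{\ell}{1-\alpha}(1-\pi_3).$$

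Then $u_0\le s$. Assumption 1 and $(\pi P)_3\ge\pi_3$ give $u_0(\pi)\le r(\pi)+\alpha u_0(\pi P)$. Iterating (6) from $u_0$ shows that $U\ge u_0$.

For $j\in A$, (12) shows that alarm $j$ sends $x_j$ to a belief tending to $e_3$. Therefore $H(x_j)\ge\alpha\Delta-G-o(1)$ as $K\to\infty$. The signal $y$ that steers to $x_j$ thus satisfies

$$-\ell-\kappa_y+\alpha H(x_j)\ge\alpha^2\Delta-(1+\alpha)G-o(1)\ge-\ell-o(1).\tag{14}$$

A signal $y$ that steers to a run target $x$ satisfies

$$-\ell-\kappa_y+\alpha s(x)\ge-\ell-\varepsilon/2.\tag{15}$$

Fix $K$ so that the errors in (13) and (14) are below $\varepsilon/4$. Then fix $\theta_T$ so that the errors in Lemma 2 are below $\varepsilon/4$. Equation (13) gives $V(e_1)\le-G+\varepsilon$. Lemma 2, together with (11), (14), and (15), gives $V^S(e_1)\ge-\ell-\varepsilon$ for all $S\in\mathcal C$. ∎

**Remark 1.** The lower bound in Lemma 2 uses only the decisions at stages 0 and 1, and allows optimal play afterward. Theorems 2(i) and 3 therefore remain valid if the stopping region may change with the age of the system, as long as it stays within the stated class.

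### 4.4. Application to the Mining Data

The mining example in Kim (2016, Section 4.4) has $\alpha=0.95$, $p_{12}=0.03$, $\Delta=550$, $\delta=180$, and $\ell=112.5$. Assumption 1 holds and $\Gamma=370$. Take $\theta_P=\infty$. By Theorem 1, for any sensor and any $\theta_T$, some control limit loses at most 185.

A positive loss can be checked by hand. Take $\theta_T=10$, as in that example. Replace the Gaussian sensor by a binary one whose alarm never sounds in state 1 and sounds with probability $e^{-33}$ in state 2. With $q=0.03+0.97p$, an alarm leads to posterior 1, and silence leads to a posterior of at most $q$. Since $V(1)=550$ and $V\le s$,

$$10\log\big(qe^{19.25}\big)\le FV(p)\le10\log\big(qe^{19.25}+e^{52.25q}\big).$$

At $p=0$, continuing costs more than 44, while stopping costs 0. At $p=1/3$, continuing optimally costs less than 138, while stopping costs more than 183. The optimal stopping region therefore contains 0 and 1 but not $1/3$. Every control limit loses more than 44 at $p=0$ or at $p=1/3$.

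For the same costs and discount factor, Theorem 3 gives $G>312$. Hence, for every $k$, there is a three-state model in which every union of $k$ convex sets loses more than 199 from a new machine.

## 5. Conclusions

Control limits need not be optimal in Kim's robust model, but with two states and Assumption 1 their worst-case loss is known exactly. It is Γ/2 without positional ambiguity and Γ with it. Without positional ambiguity, $k$ intervals have a worst-case loss of order Γ/k. With three states, neither a bounded number of convex pieces nor a class of finite VC dimension gives a uniformly small loss.

We have not determined the exact two-state constant for $k\ge2$. We also leave open whether uniform approximation is possible with more states when the transition matrix and the sensor are ordered by likelihood ratio.

## Appendix A. Proof of Lemma 1

Write $q=p+p_{12}(1-p)$ and $g=e^{\alpha u/\theta_T}$. The function $g$ is nondecreasing.

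(i) Let $p_1<p_2$, with corresponding predictions $q_1\le q_2$. If $q_2=1$, the next belief from $p_2$ is 1 almost surely, and the claim is immediate. Otherwise $T_yp_2\ge T_yp_1$, so

$$\mathbb E[g(p')\mid p_2]-\mathbb E[g(p')\mid p_1]\ge(q_2-q_1)\int\big[g(T_yp_1)-g(q_1)\big]\big[f_2(y)-f_1(y)\big]\,dy.$$

Here $dy$ denotes the dominating measure, and we used $\int(f_2-f_1)\,dy=0$. The integrand is nonnegative, because $T_yp_1-q_1$ has the sign of $f_2(y)-f_1(y)$.

(ii) Fix $p$, and let $\mathbb E^*$ denote expectation under the law of $p'$ reweighted by $g(p')/\mathbb E g(p')$. By Jensen's inequality,

$$Fv(p)-Fu(p)=\theta_T\log\mathbb E^*e^{\alpha(v-u)(p')/\theta_T}\ge-\alpha\,\mathbb E^*w(p').$$

Since $g$ is nondecreasing and $w$ is nonincreasing, their covariance is nonpositive. Hence $\mathbb E^*w(p')\le\mathbb Ew(p')$. Finally, $\mathbb Ep'=q\ge p$, so concavity and monotonicity give $\mathbb Ew(p')\le w(q)\le w(p)$. As $w\ge0$ and $\alpha<1$, the claim follows. ∎

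## Appendix B. Proof of Lemma 2

The operator in (6) preserves continuity, so $U$ is uniformly continuous on the simplex. Let $\sigma_y(\pi)$ be the probability of signal $y$. For $y\neq0$,

$$\theta_T\log\sigma_y(\pi)=-\kappa_y+O(\theta_T)$$

uniformly in $\pi$, because the weights are positive. Also $\sigma_0(\pi)\to1$ and $T_0\pi\to\pi P$ uniformly. For any $d$ real numbers $a_y$,

$$\max_ya_y\le\theta_T\log\sum_ye^{a_y/\theta_T}\le\max_ya_y+\theta_T\log d.$$

It follows that $r+FU\to H$ uniformly. The contraction property gives

$$\|V-U\|_\infty\le\frac{\|r+FU-H\|_\infty}{1-\alpha}\to0,$$

and hence also $r+FV\to H$ uniformly.

If $e_1\in S$, then $V^S(e_1)=0$. Otherwise, keeping only the term for signal $y$ in $FV^S(e_1)$ gives

$$V^S(e_1)\ge-\ell+\theta_T\log\sigma_y(e_1)+\alpha V^S(x).$$

If $x\in S$, then $V^S(x)=s(x)$. If $x\notin S$, then $V^S(x)\ge r(x)+FV(x)=H(x)+o(1)$. None of the error terms depends on $S$. ∎

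## Appendix C. Proof of Theorem 2(ii)

Let the sensor reveal the state. For small $t>0$, take

$$p_{12}=\delta=\theta_P=t,\qquad\Delta=1+t,\qquad\ell=1-\alpha=t^2,\qquad\theta_T=1.$$

Then $\Gamma=1$, Assumption 1 holds, and $-\ell\le r\le\delta$. Start at belief $t$. The next belief is 1 with probability at most $2t$ and is 0 otherwise. Since $V(0)\le0$ and $V(1)=\Delta$,

$$V(t)\le t+\log(1+2te^{\Delta})=o(1)\qquad\text{as }t\to0.$$

Let $S$ be a control limit. If $t\in S$, then

$$V^S(t)=s(t)\ge\Delta+t\log t=1-o(1).$$

If $t\notin S$, then $0\notin S$. Since $V^S(1)=\Delta$, Jensen's inequality gives $V^S(0)\ge-\ell+\alpha(1-t)V^S(0)+\alpha t\Delta$. Therefore

$$V^S(0)\ge\frac{\alpha t\Delta-\ell}{1-\alpha+\alpha t}=1-o(1),$$

and $V^S(t)\ge-\ell+\alpha\min\{V^S(0),\Delta\}\ge1-o(1)$. Both bounds are uniform over control limits, so the claim follows for small $t$. ∎
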